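# How Near Are the Graph Diffusion Near-metrics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order $k$ graph diffusion distance on an object-feature graph can violate the triangle inequality when objects have very different total weights. We ask how large the violation can be, and how much of it is removed by raising the order. Let $\rho$ bound the ratio between the total weights of two objects. For each fixed $k$, we show that the best constant in the relaxed triangle inequality is asymptotic to an explicit multiple of $\rho^{k/(2k^2+1)}$. The gain from further diffusion eventually stops: whenever $k/\log\rho\to\infty$, the constant is asymptotic to $\sqrt{2\log\rho}/(\log\log\rho)^{3/2}$. All orders in between are determined within a factor $O((\log\log\rho)^2)$. The result for large orders rests on a comparison of heat kernels at two times that holds for every finite reversible Markov chain.

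## 1 Introduction

Search and clustering methods often need only a relaxed triangle inequality, $d(i,l)\le C\,(d(i,j)+d(j,l))$, and their guarantees then depend on $C$. Fagin and Stockmeyer [5] studied this constant for a distance used in pattern matching. It is a natural measure of how near a distance is to a metric.

Wang, Saniee, Kennedy and White [10] introduced near-metrics based on $k$ rounds of a random walk between objects and their features. The one-round matrix had been used earlier for recommendation [11]. They proved that $C=1$ works at every order if all objects have the same total weight. They proved the same at order 1 if the weights differ by a factor less than $3/2$, and they gave an order 1 example that needs $C=6/5$. Their results give no bound for strongly unbalanced data.

The question turns out to concern how punctual a reversible walk can be. Norris, Peres and Zhai [6] bounded the probability that a hitting time takes a given value. Chiclana [4] bounded its variance from below, and used strongly biased layered graphs to show that it can be almost deterministic. Thermodynamic uncertainty relations give related variance bounds [1, 7]. These estimates do not determine $C$, which depends on the small probability of a late arrival. Sağlam [8] compared transition probabilities at two times, but that comparison loses a square root in the unbalanced setting needed here.

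In this paper we determine how the best constant depends on both the order and the imbalance. To our knowledge, this dependence has not been determined before.

### 1.1 Key Contributions

- For fixed $k$, and uniformly up to $k=\log\rho/(4\log\log\rho)$, we find the exact asymptotics of the constant. The exponents of $\rho$ are $1/3,\ 2/9,\ 3/19,\dots$
- For $k\gg\log\rho$ we again find the exact asymptotics, which no longer depend on $k$. The remaining orders are settled up to a factor $O((\log\log\rho)^2)$.
- We bound the rate at which a heat kernel entry changes by the geometric mean of the negative logarithms of the forward and reversed entries. No curvature or mixing assumption is needed.

### 1.2 Organization of the Paper

Section 2 fixes the notation and Section 3 states the two theorems. Section 4 describes the worst data sets, and Section 5 lists what remains open. All proofs are in the appendix.

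## 2 Graph Diffusion Similarity

Let $W$ be a non-negative $n\times m$ matrix with no zero row or column. It defines a weighted bipartite graph $\mathcal B$ on $n$ objects and $m$ features. Write $w_{xy}$ for the weight between nodes $x$ and $y$, and $\pi(x)=\sum_y w_{xy}$. The random walk $(Z_t)$ on $\mathcal B$ has transition matrix $M(x,y)=w_{xy}/\pi(x)$.

Two steps form a *round*. Started at an object, $X_t=Z_{2t}$ has transition matrix
$$S=P^{-1}WQ^{-1}W^T,$$
where $P$ and $Q$ are the diagonal matrices of row sums and column sums. The forward and reversed distances of [10] are
$$g_d^{(k)}(i,j)=1-S^k(i,j),\qquad r_d^{(k)}(i,j)=g_d^{(k)}(j,i).$$

The *imbalance* of $W$ is its largest row sum divided by its smallest. Define $C_k(\rho)$ as the least $C$ such that
$$g_d^{(k)}(i,l)\le C\left(g_d^{(k)}(i,j)+g_d^{(k)}(j,l)\right)$$
for all objects $i,j,l$ and all $W$, of any size, with imbalance at most $\rho$. Exchanging $i$ and $l$ shows that the reversed distance has the same constant. Logarithms are natural, and throughout
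$$L=\log\rho,\qquad \Lambda=\log\log\rho .$$

## 3 Relaxed Quasi-Metametrics

The constant passes through three regimes as the order grows.

**Theorem 3.1.** *Let $\rho\to\infty$.*

*(a) Uniformly for $1\le k\le L/(4\Lambda)$, with $\nu=2k+1/k$,*
$$C_k(\rho)=(1+o(1))\,\frac1\nu\left(\frac{\rho}{k^{1/k}}\right)^{1/\nu}.$$

*(b) Fix $B>0$. For $L/(4\Lambda)\le k\le BL$, the constant $C_k(\rho)$ is within a factor $O_B(\Lambda^2)$ of*
$$\min\{k,\ \sqrt k\,\rho^{1/(4k)}\}.$$

*(c) If $k/L\to\infty$, at any rate, then*
$$C_k(\rho)=(1+o(1))\,\frac{\sqrt{2\log\rho}}{(\log\log\rho)^{3/2}} .$$

For one fixed connected data set with at least two objects, the triangle inequality holds at all large orders, because it holds strictly in the limit. Part (c) shows that no choice of order achieves this for all data sets of a given large imbalance.

The upper bound in (c) comes from a limit on how quickly similarity can change with time.

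**Theorem 3.2.** *Let $K$ be a finite non-negative matrix with row sums at most 1, reversible with respect to positive weights, and let $H_t=e^{-t(I-K)}$. For $s,t>0$ put $\kappa=(t-s)^2/(4st)$. If $\alpha>0$, $\kappa\alpha<1$ and $\eta=\kappa\alpha(1+\alpha)/(1-\kappa\alpha)$, then for every state $i$,*
$$\sum_{y:\,H_s(i,y)>0}\frac{H_s(i,y)^{1+\alpha}}{H_t(i,y)^{\alpha}}\;H_s(y,i)^{\eta}\le1. \tag{1}$$
*Consequently, if $i$ and $j$ communicate, then $F_t=-\log H_t(i,j)$ and $G_t=-\log H_t(j,i)$ satisfy*
$$\sqrt{F_t}\le\sqrt{(1+\kappa)F_s}+\sqrt{\kappa G_s},\qquad |t\,\partial_tF_t|\le\sqrt{F_tG_t}. \tag{2}$$

The differential inequality is an equality for a single state with $K=0$. In continuous time, Sağlam's monotonicity theorem [8, Theorem 1.3] gives $t\,\partial_tF_t\le(F_t+G_t)/2$. Inequality (2) is two-sided and replaces this arithmetic mean by the geometric mean. When $F_t$ is bounded and $G_t$ is about $L$, it improves a bound of order $L$ to one of order $\sqrt L$.

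## 4 Worst-Case Data Sets

A large violation needs three objects such that $k$ rounds carry almost all mass from $i$ to $j$, and almost all mass from $j$ to $l$. The second requirement makes $j$ leak. The walk from $i$ must therefore reach $j$ by round $k$, but not much earlier.

The worst data sets are paths with geometrically increasing weights, sometimes with *private* features, each belonging to one object only. At order 1 the example is
$$W=[\,1,\,0;\ \ \rho^{1/3},\,\rho^{2/3};\ \ 0,\,\rho\,].$$

| Order $k$ | Asymptotic value of $C_k(\rho)$ | Objects used |
|---|---|---|
| 1 | $\frac13\,\rho^{1/3}$ | 3 |
| 2 | $\frac29\,2^{-1/9}\rho^{2/9}$ | 4 |
| 3 | $\frac3{19}\,3^{-1/19}\rho^{3/19}$ | 5 |
| $k\gg L$ | $\sqrt{2L}/\Lambda^{3/2}$ | $O(L^{5/4})$ |

The transition between the extremes contains a plateau. For fixed $c>0$ and $k=\lfloor L/(2c\Lambda)\rfloor$, Theorem 3.1 gives $C_k(\rho)=L^{f(c)+o(1)}$, where
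$$f(c)=\begin{cases}c-1,&c\ge2,\\ 1,&1\le c\le2,\\ (1+c)/2,&c\le1.\end{cases}$$

## 5 Discussion and Future Work

Raising the order turns a polynomial dependence on the imbalance into a dependence slightly below $\sqrt{\log\rho}$, and it can do no more. These are worst-case, asymptotic statements, and they do not predict the constant of a particular benchmark. Part (b) is less precise than (a) and (c): the exact asymptotics there remain open. It would also be useful to know the best constant when the number of features is bounded.

## Appendix: Proofs of Theorem 3.1 and Theorem 3.2

For distinct objects $i,j,l$, write
$$a=1-S^k(i,j),\qquad b=1-S^k(j,l),\qquad \epsilon=a+b.$$
Let $\epsilon_k(\rho)$ be the infimum of $\epsilon$ over all such triples in matrices of imbalance at most $\rho$. If $\epsilon<1$, the triple lies in one component of $\mathcal B$, and we discard the other components.

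Let $\tau$ be the hitting time of $j$ by $(Z_t)$. For a walk started at an object, $A=\tau/2$ is the hitting time in rounds. Walks start at $i$ unless a subscript says otherwise. The letter $c$ denotes positive absolute constants.

### Basic Properties

The matrix $S$ is a restriction of $M^2$, so it is self-adjoint on $\ell^2(\pi)$ with spectrum in $[0,1]$. We first reduce the problem to estimating $\epsilon_k(\rho)$.

**Proposition A.1.** $\ 1/\epsilon_k(\rho)-1\le C_k(\rho)\le\max\{1,\,1/\epsilon_k(\rho)\}$.

*Proof.* For a distinct triple, $1\ge g_d^{(k)}(i,l)\ge S^k(i,j)\ge1-\epsilon$. It remains to check that other triples need only $C=1$. This is clear if $j\in\{i,l\}$. If $i=l\ne j$, positive semidefiniteness gives
$$S^k(i,j)S^k(j,i)\le S^k(i,i)S^k(j,j)\le(1-S^k(i,j))(1-S^k(j,i)).$$
Hence $g_d^{(k)}(i,j)+g_d^{(k)}(j,i)\ge1$. ∎

Next we quantify the cost of arriving at $j$ too early.

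**Proposition A.2.** *For real $0<h\le k$,*
$$a\ge\mathbb P(A>k)+(1-b^{h/k})\,\mathbb P(A\le k-h),\qquad 1-b^{h/k}\ge(1-b)h/k .$$

*Proof.* The numbers $S^r(j,j)$ are the moments of a probability measure on $[0,1]$. So $S^r(j,j)\le S^k(j,j)^{r/k}\le b^{r/k}$ for $0\le r\le k$. The strong Markov property at time $A$ gives the first inequality. The second follows from the convexity of $x\mapsto b^x$. ∎

Two of our constructions use the following estimate for a biased walk.

**Proposition A.3.** *Consider a nearest-neighbor chain on $\{0,\dots,D\}$, with holding allowed, started at 0. At interior sites it moves up with probability $u$ and down with probability $v\in(0,u)$. At 0 it moves up with probability at least $u$. Let $T$ be the hitting time of $D$, and let $q$ be the probability that $N$ independent interior steps sum to less than $D$. If $D\le(u-v)N$, then*
$$\mathbb P(T>N)\le q,\qquad \mathbb E(N-T)_+\le N-\frac D{u-v}+\frac u{(u-v)^2}+Nq .$$

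*Proof.* Until time $T$, the chain can be coupled to stay above the unrestricted walk. This gives the first bound.

The function $f(y)=y+\frac u{u-v}(v/u)^y$ is non-decreasing on the sites. Its drift is $u-v$ at interior sites and zero at 0. Optional stopping gives
$$(u-v)\,\mathbb E(T\wedge N)\ge(1-q)(f(D)-f(0))\ge D-\frac u{u-v}-Dq,$$
and the second bound follows. ∎

### Small Orders

Put $\nu=2k+1/k$ and $e_k=\nu\,(k^{1/k}/\rho)^{1/\nu}$. The lower bound below charges the walk for backward steps. Inserting a backward step into a conditioned walk is an idea from [8].

**Proposition A.4.** *If $\xi:=\sqrt{k\epsilon}<1/3$, then $\epsilon\ge(1-3\xi)^2e_k$.*

*Proof.* Let $N=2k$. Proposition A.2 with $h=1$ gives $\mathbb P(\tau\ne N)\le2\xi^2$. Define layers
$$V_t=\{y:\ \mathbb P_y(\tau=N-t)\ge1-\xi\},\qquad 0\le t\le N.$$
They are disjoint, $i\in V_0$, and $V_N=\{j\}$. Let $\mathcal E$ be the event that $Z_t\in V_t$ for all $t\le N$. At the first time this fails, the conditional probability of $\tau\ne N$ exceeds $\xi$. Hence $\mathbb P(\mathcal E)\ge1-2\xi$.

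*From $i$ to $j$.* Let $\beta_t(y)=M(y,V_{t-1})$ and $\beta=\beta_N(j)$. For $1\le t<N$, consider the event that the walk follows the layers through time $t$ and then steps into $V_{t-1}$. These events are disjoint, and after each one $\tau=N+2$ with probability at least $1-\xi$. Since $\mathbb P(\tau>N)\le a$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t=1}^{N-1}\beta_t(Z_t)\Big]\le\frac a{1-\xi}. \tag{3}$$

Sum $\prod_{t=1}^N M(y_t,y_{t-1})/\beta_t(y_t)$ over the paths $(y_t)$ in $\mathcal E$ that have positive probability. The result is at most 1, as one sees by summing successively over $y_0,y_1,\dots$. By reversibility, this says
$$\frac{\pi(j)}{\pi(i)}\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{t=1}^N\beta_t(Z_t)^{-1}\Big].$$
Put $x=a/(N-1)$. Apply the arithmetic-geometric mean inequality to the first $N-1$ factors, and then Jensen's inequality conditionally on $\mathcal E$. With (3), this gives
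$$\frac{\pi(j)}{\pi(i)}\ge\frac{\mathbb P(\mathcal E)}\beta\left(\frac{(1-\xi)\mathbb P(\mathcal E)}x\right)^{N-1}\ge\frac{(1-3\xi)^N}{\beta x^{N-1}}. \tag{4}$$

*From $j$ to $l$.* Write $M^k(j,\cdot)=f_1+f_2$, where $f_1$ is the contribution of paths that stay in $V_{N-1}\cup\{j\}$. Put $b_r=\pi(j)\sum_y f_r(y)^2/\pi(y)$ for $r=1,2$. Reversibility gives
$$b\ge M^{2k}(j,j)\ge b_1+b_2 .$$
Here $b_1$ is the probability that the walk from $j$ stays in $V_{N-1}\cup\{j\}$ for $2k$ steps. Every $y\in V_{N-1}$ has $M(y,j)\ge1-\xi$, so
$$b_1\ge((1-\xi)\beta)^k. \tag{5}$$

The same fact gives $\pi(V_{N-1})\le2\pi(j)$. By parity, $f_1$ is supported on $V_{N-1}$ or on $\{j\}$, so Cauchy–Schwarz gives $\sum_y f_1(y)\le\sqrt{2b}$. Also $\sum_y\pi(y)M^k(y,l)^2\le\pi(l)$. Therefore
$$1-b=\sum_y(f_1+f_2)(y)M^k(y,l)\le\sqrt{2b}+\sqrt{b_2\,\pi(l)/\pi(j)} .$$
As $b\le\xi^2$, we obtain
$$b_2\ge(1-3\xi)^2\,\pi(j)/\pi(l). \tag{6}$$

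Finally, combine (4)–(6) with $\pi(l)/\pi(i)\le\rho$ and the weighted arithmetic-geometric mean inequality:
$$\epsilon\ge(N-1)x+b_2+\tfrac1k(kb_1)\ge\nu\left(x^{N-1}b_2\,(kb_1)^{1/k}\right)^{1/\nu}\ge(1-3\xi)^{(N+3)/\nu}e_k .$$
The claim follows because $N+3\le2\nu$. ∎

**Proposition A.5.** *Uniformly for $k\le L/(4\Lambda)$, we have $\epsilon_k(\rho)=(1+o(1))e_k$ and $ke_k\to0$.*

*Proof.* Put $x=e_k/\nu$, $y=(x/k)^{1/k}$ and $N=2k$. In this range $L/\nu\ge2\Lambda-o(1)$. So $x=O(L^{-2})$ and $k^2x\to0$, that is, $ke_k\to0$. Applying Proposition A.4 to triples with $\epsilon\le e_k$ gives the lower bound.

For the upper bound, let $\mathcal B$ be the path $0,1,\dots,N+2$, with objects at the even nodes and successive edge weights
$$1,\ x^{-1},\ \dots,\ x^{-(N-1)},\ \ x^{-(N-1)}/y,\ \ x^{-N}/y .$$
The imbalance is $x^{-N}/y=\rho$. Take $(i,j,l)=(0,N,N+2)$.

Call a leftward step from a node other than $N$ and $N+2$ a *slip*. Each step is a slip with conditional probability at most $x$. The first step from $i$ is forced, so $a\le(N-1)x$.

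A leftward step from $N$ has probability $\bar y=y/(1+y)\le\min\{y,1/2\}$. Call the round $N\to N-1\to N$ a *loop*. A walk of $k$ rounds from $j$ that does not end at $l$ is of one of four kinds.

- It has no slip. Then it consists of $k$ loops, which has probability at most $y^k=x/k$.
- Its only slip is from $N+1$. Then all later rounds are loops. This has probability at most $x\sum_{r\ge0}\bar y^r=x(1+y)$.
- Its only slip is from $N-1$. Then the next round, if there is one, returns to $N$, and all other rounds are loops. This has probability at most $kx\bar y^{\max(1,k-1)}\le2xy$.
- It has at least two slips, which has probability at most $2k^2x^2$.

Thus $\epsilon\le\nu x+3xy+2k^2x^2$. Since $y/k\le1/\log(1/x)\to0$ and $kx\to0$, this is $(1+o(1))e_k$. ∎

Theorem 3.1(a) follows from Propositions A.1 and A.5.

### Intermediate Orders

Put $\sigma=\sqrt k\,\rho^{-1/(4k)}$. The next proof adapts the occupation measure and martingale argument of [4]. We replace mean hitting times by characteristic functions, so that rare long excursions have no effect.

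**Proposition A.6.** *For large $\rho$ and $k\ge L/(4\Lambda)$, we have $\epsilon_k(\rho)\ge c(1+\sigma)/(k\Lambda^2)$.*

*Proof.* Here $ke_k\ge2k^2/L^2\ge1/(8\Lambda^2)$. By Proposition A.4, either $k\epsilon\ge1/36$ or $\epsilon\ge e_k/4$. So $k\epsilon\ge c/\Lambda^2$, and it suffices to prove $1+k\epsilon\ge c\sigma$. As $\sigma\le\sqrt k$, we may assume $\epsilon\le k^{-1/2}$.

Let $h=1+1000k\epsilon$, $\omega=1/(1000h)$ and $\phi(y)=\mathbb E_y e^{\mathrm i\omega\tau}$. By Proposition A.2, the event $2k-2h<\tau\le2k$ has probability at least $0.997$. Hence $|\phi(i)|\ge0.99$.

Let $\pi(x)v(x)$ be the expected number of visits to $x$ strictly before $\tau$. The expected number of steps from $x$ to $y$ up to time $\tau$ is then $w_{xy}v(x)$. The martingale $Y_t=e^{\mathrm i\omega(t\wedge\tau)}\phi(Z_{t\wedge\tau})$ has modulus at most 1 and orthogonal increments, so
$$\sum_{x,y}w_{xy}\,v(x)\,|e^{\mathrm i\omega}\phi(y)-\phi(x)|^2\le1 .$$
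Replace $v(x)$ by $\min\{v(x),v(y)\}$, symmetrize, and use
$$|e^{\mathrm i\omega}\phi(y)-\phi(x)|^2+|e^{\mathrm i\omega}\phi(x)-\phi(y)|^2\ge2\sin^2\!\omega\,|\phi(x)|^2 .$$
With $R_t=v(Z_{t+1})/v(Z_t)$ for $t<\tau$, this gives
$$\sin^2\!\omega\ \mathbb E\sum_{t<\tau}|\phi(Z_t)|^2\min\{1,R_t\}\le1. \tag{7}$$

With probability at least $3/4$, we have $2k-2h<\tau\le2k$ together with the following three properties.

- $|\phi(Z_t)|\ge1/2$ for all $t\le\tau$. This fails with probability at most $0.02$, because $1-|Y_t|$ is a non-negative supermartingale.
- $\sum_{t<\tau\wedge2k}R_t\le20k$. This fails with probability at most $0.1$, because reversibility gives $Mv\le v$ away from $j$.
- $v(Z_{\tau-1})\ge1/(10\pi(j))$. This fails with probability at most $0.1$, because $\mathbb P(Z_{\tau-1}=x)=w_{xj}v(x)$.

The number of visits to $i$ before $\tau$ is geometric, and it is at most $k$ with probability at least $1/2$. So $v(i)\le2k/\pi(i)$. Since $\min\{1,R\}\ge Re^{-R}$, on the event above we have
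$$\prod_{t=0}^{\tau-2}\min\{1,R_t\}\ge e^{-20k}\,\frac{v(Z_{\tau-1})}{v(i)}\ge\frac{e^{-20k}}{20k\rho}.$$
The product has $2k-O(\sqrt k)$ factors, and $L/k^{3/2}\to0$. By the arithmetic-geometric mean inequality, the factors sum to at least $ck\rho^{-1/(2k)}=c\sigma^2$. Now (7) gives $h\ge c\sigma$, as required. ∎

**Proposition A.7.** *For large $\rho$ and $L/(4\Lambda)\le k\le BL$, we have $\epsilon_k(\rho)=O_B(\Lambda^2(1+\sigma)/k)$.*

*Proof.* Put
$$x=(k^6/\rho)^{1/(2k)},\qquad v=\frac x{1+x},\qquad u=1-v,\qquad h=4\Lambda(1+\sigma).$$
Then $u-v$ is bounded below by a positive constant depending on $B$. Also $2kv\le3\sigma^2$ and $h=o(k)$. Let
$$D=2\lfloor k(u-v)-h\rfloor,\qquad \Omega=k^3x^{-(D-1)},\qquad \mu=(\log k)/k .$$
Take the path $0,\dots,D+2$, with objects at the even nodes and edge weights
$$1,\ x^{-1},\ \dots,\ x^{-(D-1)},\ \ \mu\Omega,\ \ k^3\Omega .$$
Give node $D$ a private feature that raises its row sum to $\Omega$. The imbalance is $k^3\Omega\le\rho$. Take $(i,j,l)=(0,D,D+2)$.

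A round from $j$ ends at $l$ with probability between $\mu(1-k^{-3})$ and $\mu$. A round from $j$ or $l$ ends at a lower object with probability at most $k^{-3}$. Hence
$$b=O(1/k),\qquad a\le\mathbb P(A>k)+2\mu\,\mathbb E(k-A)_+ .$$
Apply Proposition A.3 to $(Z_t)$ with $N=2k$. Bernstein's inequality gives
$$q\le\mathbb P\big(\mathrm{Bin}(2k,v)\ge2kv+h\big)\le e^{-h^2/(6\sigma^2+h)}\le L^{-2}.$$
So $\mathbb E(k-A)_+=O_B(h)$, and $\epsilon=O_B(h\Lambda/k)$. ∎

Since $k/(1+\sigma)$ is within a factor 2 of $\min\{k,\sqrt k\rho^{1/(4k)}\}$, Propositions A.1, A.6 and A.7 prove Theorem 3.1(b).

### Comparison of Two Times

We use the method of monotone quantities along heat flows; see [2, 3]. Here it is applied to a ratio of powers of two flows that run at different speeds.

*Proof of Theorem 3.2.* The case $s=t$ of (1) and of the first inequality in (2) is immediate, so assume $s\ne t$. Let $\pi$ denote the reversible weights. Put $\beta=1+\alpha+\eta$, so that $\eta=\kappa\alpha\beta>0$. On $(0,\infty)^2$ define
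$$\Phi(u,v)=u^{-\alpha}v^\beta,\qquad \Xi=(t\,\partial_u\Phi,\ s\,\partial_v\Phi).$$
The symmetric part of the Jacobian of $\Xi$ is
$$\Phi\begin{pmatrix}t\alpha(\alpha+1)/u^2&-(s+t)\alpha\beta/(2uv)\\ -(s+t)\alpha\beta/(2uv)&s\beta(\beta-1)/v^2\end{pmatrix}.$$
Its diagonal is positive. Its determinant vanishes, because
$$(\alpha+1)(\beta-1)=\alpha\beta+\eta=\frac{(s+t)^2}{4st}\,\alpha\beta .$$
Integrating along segments gives $\langle\Xi(z)-\Xi(z'),z-z'\rangle\ge0$. Since $\Xi$ is homogeneous of degree $\eta>0$, letting $z'\to0$ along the ray through $z$ also gives $\langle\Xi(z),z\rangle\ge0$.

For a positive function $f$ and $0\le r\le1$, put $z_y=(H_{rt}f(y),H_{rs}f(y))$. Let $\gamma_y=1-\sum_xK(y,x)\ge0$. By reversibility,
$$\frac d{dr}\sum_y\pi(y)\Phi(z_y)=-\frac12\sum_{x,y}\pi(x)K(x,y)\langle\Xi(z_x)-\Xi(z_y),z_x-z_y\rangle-\sum_y\pi(y)\gamma_y\langle\Xi(z_y),z_y\rangle\le0 .$$
Comparing $r=1$ with $r=0$ gives
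$$\sum_y\pi(y)\,(H_tf(y))^{-\alpha}(H_sf(y))^\beta\le\sum_y\pi(y)f(y)^{1+\eta}.$$
On the left, keep only the states that communicate with $i$. Let $f$ decrease to the indicator of $i$, and use $\pi(y)H_r(y,i)=\pi(i)H_r(i,y)$. This proves (1).

Now keep only the term $y=j$ in (1), take logarithms, and put $w=\kappa\alpha\in(0,1)$. We get
$$F_t\le F_s-G_s+\frac{\kappa F_s}w+\frac{(1+\kappa)G_s}{1-w}.$$
The infimum of the right side over $w$ is $\big(\sqrt{(1+\kappa)F_s}+\sqrt{\kappa G_s}\big)^2$. This is the first inequality in (2). Letting $t\to s$ from both sides gives the second. ∎

### Large Orders

Assume $\rho\to\infty$ and $k/L\to\infty$. Put
$$\zeta=\sqrt{2\Lambda/L},\qquad \epsilon^*=\zeta\Lambda/2=\Lambda^{3/2}/\sqrt{2L}.$$
We use Starr's maximal inequality [9], which was applied to hitting times in [6] (see Theorem 2.2 there). It states that a finite Markov matrix $M$, reversible with respect to $\pi$, satisfies
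$$\Big\|\sup_{r\ge0}M^{2r}f\Big\|_{\ell^2(\pi)}\le2\|f\|_{\ell^2(\pi)}\qquad\text{for all } f\ge0 .$$

**Proposition A.8.** $\ \epsilon_k(\rho)\ge(1-o(1))\epsilon^*$.

*Proof.* It suffices to consider triples with $\epsilon\le\epsilon^*=L^{-1/2+o(1)}$. We show that a walk this rarely late must usually be early.

Fix $0<\delta<1/4$ and put
$$t=k+\delta\zeta k,\qquad s=k-(1-2\delta)\zeta k,\qquad h=(1-3\delta)\zeta k .$$
Let $(N_r)$ be an independent Poisson process of rate 1. Since $\zeta^2k/\Lambda\to\infty$, Poisson tail bounds give, for large $\rho$,
$$\mathbb P(N_t<k)\le1/L,\qquad \mathbb P(N_s>k-h)\le1/L .$$
Let $K$ be $S$ with row and column $j$ removed. Then $H_r(i,y)=\mathbb P(X_{N_r}=y,\ A>N_r)$. In particular,
$$\sum_yH_t(i,y)\le a+1/L\le L^{-1/2+o(1)}.$$

Let $U=\{y\ne j:\ H_s(y,i)>1/(\rho L)\}$. Apply (1) with $\alpha=\delta$. In this case
$$\kappa\sim(1-\delta)^2\frac\Lambda{2L},\qquad \eta\sim\delta(1+\delta)\kappa .$$
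Hölder's inequality and (1) give
$$H_s(i,U)^{1+\delta}\le H_t(i,U)^\delta(\rho L)^\eta\le\exp\Big(\frac{\delta\Lambda}2\big[(1+\delta)(1-\delta)^2-1+o(1)\big]\Big)\to0 .$$

Next we treat the states outside $U$. Let $\psi(y)=\sup_{r\ge0}S^r(y,j)$. Starr's inequality gives $\sum_y\pi(y)\psi(y)^2\le4\pi(j)$. Consider the event that $A>N_s$, $X_{N_s}\notin U$, $N_s\le k$ and $X_k=j$. By the Markov property, Cauchy–Schwarz and reversibility, its probability is at most
$$\sum_{y\notin U\cup\{j\}}H_s(i,y)\psi(y)\le\Big(\sum_{y\notin U\cup\{j\}}\frac{\pi(y)}{\pi(i)}H_s(y,i)\,\psi(y)^2\Big)^{1/2}\le\frac2{\sqrt L}.$$
Altogether,
$$\mathbb P(A>N_s)\le H_s(i,U)+2/\sqrt L+1/L+a\to0 .$$
Hence $\mathbb P(A\le k-h)\to1$. Proposition A.2 now gives
$$\epsilon\ge(1-o(1))\big(1-(\epsilon^*)^{h/k}\big)=(1-3\delta-o(1))\,\epsilon^* .$$
Since $\delta$ was arbitrary, the claim follows. ∎

**Proposition A.9.** $\ \epsilon_k(\rho)\le(1+o(1))\epsilon^*$.

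*Proof.* Fix $\delta>0$ and put
$$z=(1+\delta)\zeta,\qquad \theta=\max\{(L/k)^{1/4},L^{-1/4}\},\qquad D=\Big\lfloor\frac{L-5\Lambda}{2\theta}\Big\rfloor,\qquad \mu=\frac\Lambda{2k}.$$
Define $u=\lambda e^\theta$ and $v=\lambda e^{-\theta}$, with $\lambda$ chosen so that $k(u-v)=(1+z)D$. Then $\theta\to0$ and $k\lambda\sim L/(4\theta^2)$. It follows that $\lambda\to0$, and that $1\le ku\le L^2$ for large $\rho$.

Define a chain $S$ on $\{0,\dots,D+1\}$ as follows, with all remaining probability assigned to holding.

- It moves up with probability $u$ from $0,\dots,D-1$, and with probability $\mu$ from $D$.
- It moves down with probability $v$ from $1,\dots,D-1$, and with probability $1/(kL)$ from $D$ and $D+1$.

Its reversible weights $\pi$ are increasing, and
$$\pi(D+1)/\pi(0)=e^{2\theta(D-1)}(ukL)(\mu kL)\le\rho .$$

This chain comes from a feature matrix. Give each pair $y,y+1$ a shared feature, with weight $2\pi(y)S(y,y+1)$ at both objects. Every holding probability is at least $1/2$, so a private feature can bring the row sum of $y$ to exactly $\pi(y)$. The resulting one-round matrix is $S$.

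Take $(i,j,l)=(0,D,D+1)$. Then
$$b\le(1-\mu)^k+\frac1L\le\frac2{\sqrt L},\qquad a\le\mathbb P(A>k)+\Big(\mu+\frac1{kL}\Big)\mathbb E(k-A)_+ .$$
Apply Proposition A.3 to $(X_t)$ with $N=k$. The Chernoff bound with parameter $z\theta$, followed by Taylor's theorem, gives
$$\log q\le z\theta D+2k\lambda\big(\cosh(\theta-z\theta)-\cosh\theta\big)\le-z^2\theta D\Big(1-\frac{1+z}2\,\theta\coth\theta\Big).$$
The right side is $-(1+o(1))(1+\delta)^2\Lambda/2$, so $q\le L^{-1/2}$ for large $\rho$. Also $u/(u-v)^2=O(k/L)$. Thus $\mathbb E(k-A)_+\le(1+o(1))kz$, and
$$\epsilon\le(1+o(1))\,z\Lambda/2=(1+\delta+o(1))\,\epsilon^* .$$
Since $\delta$ was arbitrary, the claim follows. ∎

Propositions A.1, A.8 and A.9 give part (c), which completes the proof of Theorem 3.1.
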